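# Limits of Age of Incorrect Information for Slow Markov Sources Observed in Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Push-based policies for the age of incorrect information (AoII) usually assume that the sensor sees the source exactly. We study a sensor that sees a finite Markov source through memoryless noise, with finite pairwise $\chi^2$ divergences, and reports over an erasure link with feedback. We characterize the minimum average of AoII penalty plus transmission cost, over all causal policies, as the source's jump probabilities, of order $\varepsilon$, tend to zero. For estimation-dependent nondecreasing penalties with $f_j(a+1)/f_j(a)\to1$, we give an asymptotically exact formula with an explicit error term. For penalties of common order $e^{\theta a}$, with all transitions possible and erasure probability below $e^{-\theta}$, there is a phase transition at the smallest Kullback–Leibler divergence $D^*$ between the observation laws. The minimum cost is $\Theta(\varepsilon^\gamma)$ for $\theta<D^*$, where a Rényi divergence determines $\gamma$. It is $\Theta(1/\ln^2(1/\varepsilon))$ at $\theta=D^*$ and $\Theta(1/\ln(1/\varepsilon))$ for $\theta>D^*$. In the last two regimes, we find the leading constant exactly for binary sources or free transmissions, and within a factor of two otherwise. For slow binary sources, maximum a posteriori estimation has infinite cost once $\theta$ exceeds the Chernoff information.

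## I. Introduction

A remote monitor is harmed both by being wrong and by staying wrong. The age of incorrect information (AoII) [1] measures the second effect. For a source $X_t$ and its estimate $\hat X_t$, it evolves as

$$\mathrm{AoII}_t=(\mathrm{AoII}_{t-1}+1)\,\mathbb 1\{X_t\ne\hat X_t\},\qquad \mathrm{AoII}_0=0. \tag{1}$$

Cosandal, Ulukus and Akar [2] charge an arbitrary penalty $f_j(\mathrm{AoII}_t)$ that depends on the current estimate $j$. They motivate this with missile detection, where the two kinds of error have different consequences. In such an application, however, the sensor must itself infer the state from noisy measurements. It then does not know the AoII and cannot compare it with a threshold. We ask what cost is achievable in this case, and what should replace the AoII threshold.

For exactly observed Markov sources, threshold policies have been developed in continuous time [3], with phase-type delays [4], and with hybrid ARQ [5]. Nonlinear penalties of a related age metric are studied in [6]. Belief states and maximum a posteriori (MAP) estimators appear in pull-based systems [7], [8], where the uncertainty comes from sparse or partial sampling.

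The closest results come from filtering and change detection. Khasminskii and Zeitouni [9] found the asymptotic error probability for a slow Markov chain observed in noise. This is the leading term of our Theorem 1 for a constant penalty. For a single change, moments of the detection delay are treated in [10]. Poor [11] and Beibel [12] solved the single-change problem with an exponential delay penalty, and the idea of weighting the likelihood ratio by the penalty is taken from their work. We also use Page's CUSUM test [13], whose drift-shifted versions are analyzed in [14], and change-of-measure arguments of the kind used in [15]. The problems in [10]–[12] end at the first alarm. Here alarms recur, packets are lost, and the source may move again while an error is being corrected.

The main contribution of this paper is a characterization of the optimal cost for slow sources, with lower bounds over all causal policies and explicit policies that match them. Theorem 1 covers subexponential penalties, including all those in the examples of [2]. Theorem 2 shows that exponential penalties have three distinct regimes. To our knowledge, neither result was known. Both policies threshold a penalty-weighted likelihood ratio. They may send a label that is probably wrong, in order to rule out a long undetected error.

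## II. System Model

The source $X_t$ is a stationary Markov chain on $\{1,\dots,N\}$, $N\ge2$, with transition matrix $\boldsymbol I+\varepsilon\boldsymbol G$. Here $\boldsymbol G=\{g_{ji}\}$ is an irreducible generator with stationary distribution $\boldsymbol\pi$. The source *jumps* in slot $t$ if $X_t\neq X_{t-1}$.

Given the source, the observations $Y_t$ are independent, and $Y_t$ has law $P_{X_t}$ with density $p_{X_t}$. Throughout, the laws $P_i$ are distinct and mutually absolutely continuous, and $\int p_i^2/p_j<\infty$ for all $i,j$. This includes distinct signals in additive Gaussian noise, and finite alphabets with full support.

After seeing $Y_t$, the sensor may send any label in $\{1,\dots,N\}$. We set $\delta_t=1$ if it sends and $\delta_t=0$ otherwise. Each slot is *good* with probability $\sigma\in(0,1]$, independently of everything else. A label sent in a good slot becomes $\hat X_{t+1}$. Otherwise $\hat X_{t+1}=\hat X_t$. The initial estimate is fixed, and the sensor learns each outcome at the end of the slot. Unlike in [2], packets are not preempted at source jumps, since the sensor cannot see these.

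The penalties $f_j$ are nondecreasing, with $f_j(0)=0<f_j(1)$. We write $F_j(n)=\sum_{a=1}^nf_j(a)$. For a transmission price $\lambda\ge0$, the minimum cost is

$$J^*=\inf\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\big[f_{\hat X_t}(\mathrm{AoII}_t)+\lambda\delta_t\big], \tag{2}$$

where the infimum is over all causal, possibly randomized, policies. For comparison, an *ideal monitor* chooses $\hat X_t$ directly from $Y_1,\dots,Y_t$ and pays only the penalty.

We let $\varepsilon\to0$ with all other parameters fixed, and put $b=\ln(1/\varepsilon)$. The positive constants $K$ and $c$ may change from line to line. They depend on the fixed parameters, but not on $\varepsilon$. Under $\mathbb P_j$ and $\mathbb E_j$, the observations are i.i.d. with law $P_j$. Finally,

$$D_{ji}=\mathbb E_j\ln\frac{p_j}{p_i},\qquad V_{ji}=\mathrm{Var}_j\ln\frac{p_j}{p_i},\qquad D_\alpha(P_j\|P_i)=\frac{\ln\int p_j^\alpha p_i^{1-\alpha}}{\alpha-1}.$$

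## III. Characterization of the Minimum Cost

**Definition 1 (Penalty-Weighted Likelihood Ratio).** For $i\ne j$ and $s\le t$, let

$$L^{ji}_{s,t}=\prod_{u=s}^t\frac{p_i(Y_u)}{p_j(Y_u)},\qquad W^{ji}_{s,t}=\varepsilon f_j(t-s+1)L^{ji}_{s,t},$$

and let $\tau_{ji}=\min\{n\ge1:W^{ji}_{1,n}\ge1\}$.

**Theorem 1 (Subexponential Penalties).** Suppose that $f_j(a+1)/f_j(a)\to1$ for every $j$. Define

$$\Phi=\varepsilon\sum_{j\ne i}\pi_jg_{ji}\,\mathbb E_iF_j(\tau_{ji}),\qquad \Psi=\varepsilon\sum_{j\ne i}\pi_jg_{ji}\,\mathbb E_if_j(\tau_{ji}),$$

where the sums are over ordered pairs. Then

$$J^*=\Phi+O(\Psi),\qquad \Psi=o(\Phi).$$

The lower bound $\Phi-K\Psi$ also holds for every ideal monitor.

The error term is the cost of a bounded number of additional mismatch slots per source jump. The penalties of different estimates may grow at different rates.

**Corollary 1 (Polynomial Penalties).** If each $f_j$ agrees on $a\ge1$ with a polynomial of degree $k_j$ and leading coefficient $w_j$, then

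$$J^*=\varepsilon\sum_{j\ne i}\frac{\pi_jg_{ji}w_j}{k_j+1}\left(\frac{b-k_j\ln b}{D_{ij}}\right)^{k_j+1}+O\big(\varepsilon b^{\max_jk_j}\big).$$

For exponential penalties, fix $\theta>0$ and put $D^*=\min_{j\ne i}D_{ji}$. If $\theta<D_{ji}$, let $\gamma_{ji}\in(0,1)$ solve

$$D_{1-\gamma_{ji}}(P_j\|P_i)=\theta. \tag{3}$$

The solution is unique because $D_\alpha$ increases strictly and continuously from $0$ to $D_{ji}$ on $(0,1)$. If $\theta\ge D_{ji}$, set $\gamma_{ji}=0$. Let $\gamma=\min_{j\ne i}\gamma_{ji}$.

Let $B$ be geometric on $\{1,2,\dots\}$ with parameter $\sigma$, and define

$$r_i^{(k)}=k\lambda/\sigma+\mathbb EF_i(B),\qquad k=1,2.$$

Thus $r_i^{(2)}$ is the mean cost of delivering a wrong label $i$ and then withdrawing it.

**Theorem 2 (Exponential Penalties).** Suppose that $g_{ji}>0$ for all $i\ne j$, and that $ce^{\theta a}\le f_j(a)\le Ke^{\theta a}$ for all $j$ and $a\ge1$. If $(1-\sigma)e^\theta>1$, then $J^*=\infty$ for small $\varepsilon$. If $(1-\sigma)e^\theta<1$, then

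$$J^*=\begin{cases}\Theta(\varepsilon^\gamma),&\theta<D^*,\\ \Theta(b^{-2}),&\theta=D^*,\\ \Theta(b^{-1}),&\theta>D^*.\end{cases} \tag{4}$$

In the last two cases, $(1-o(1))J_1\le J^*\le(1+o(1))J_2$, where

$$J_k=\begin{cases}b^{-2}\displaystyle\sum_{j\ne i:\,D_{ji}=\theta}\pi_jr_i^{(k)}V_{ji},&\theta=D^*,\\[3mm] b^{-1}\displaystyle\sum_{j\ne i}\pi_jr_i^{(k)}(\theta-D_{ji})^+,&\theta>D^*.\end{cases}$$

Here $J_2\le2J_1$. If $N=2$ or $\lambda=0$, then $J^*\sim J_2$.

The proof gives two extensions of (4). The same orders hold for the best ideal monitor. Also, the bound $f_j(a)\ge ce^{\theta a}$ is needed only for the state $j$ of one extremal pair $(j,i)$, namely a pair attaining $\gamma$ in the first case and $D^*$ in the others.

**Proposition 1 (Failure of MAP Estimation).** Let $N=2$ and $f_j(a)\ge ce^{\theta a}$ for both $j$ and all $a\ge1$. Suppose that $\theta$ exceeds the Chernoff information $C=-\min_{0\le\alpha\le1}\ln\int p_1^{1-\alpha}p_2^\alpha$. Then the ideal monitor that uses the MAP estimate has infinite average cost for all small $\varepsilon$.

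Since $C<D^*$, MAP estimation can have infinite cost while $J^*$ vanishes as a power of $\varepsilon$.

We do not determine the leading constant when $\theta<D^*$, or close the factor of two when $N\ge3$ and $\lambda>0$. Theorem 2 also leaves open forbidden transitions, general unequal exponential rates, and the boundary $(1-\sigma)e^\theta=1$.

## IV. Penalty-Weighted Likelihood Ratios

Both lower bounds start by rewriting the cost under a law in which the source never moves. For a policy run on slots $1,\dots,m$, let $A^j_t$ be the age (1) computed as if $X_t\equiv j$. Define

$$Z_j=\sum_{t=1}^m\big[f_{\hat X_t}(A^j_t)+\lambda\delta_t\big]+\sum_{i\ne j}\ \sum_{1\le s\le t\le m}\varepsilon g_{ji}f_{\hat X_t}(t-s+1)L^{ji}_{s,t}\,\mathbb 1\{\hat X_u\ne i\text{ for }s\le u\le t\}. \tag{5}$$

**Lemma 1.** For every $m$,

$$J^*\ge\frac{1-K\varepsilon m}{m}\sum_j\pi_j\inf\mathbb E_jZ_j,$$

where the infimum is over policies and initial estimates. The same statement holds for ideal monitors, with $\lambda=0$.

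**Proof:** Cut time into blocks of length $m$. Condition on the history before a block, with the source in state $j$, and number the slots of the block from one.

For each $t$, consider the following disjoint source paths on $[1,t]$. The path that stays at $j$ has probability at least $1-K\varepsilon m$, and on it $\mathrm{AoII}_t\ge A^j_t$. The path whose only jump is to $i$ in slot $s$ has probability at least $\varepsilon g_{ji}(1-K\varepsilon m)$. On this path, the observations have density $L^{ji}_{s,t}$ with respect to $\mathbb P_j$, and the event in (5) forces $\mathrm{AoII}_t\ge t-s+1$. Sum these contributions and average over $j$. ∎

Let $\beta=\max_{i\ne j}\int\sqrt{p_ip_j}<1$. Markov's inequality gives

$$\mathbb P_i(L^{ji}_{1,n}\le y)\le\sqrt y\,\beta^n,\qquad \mathbb P_j(L^{ji}_{1,n}\ge y)\le\beta^n/\sqrt y. \tag{6}$$

In particular, the maximum likelihood (ML) label computed from $n$ samples of a constant source is wrong with probability at most $N\beta^n$. Under the hypothesis of Theorem 1, for every $\eta>0$,

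$$f_j(a+n)\le K_\eta e^{\eta n}f_j(a),\qquad a\ge1,\ n\ge0. \tag{7}$$

**Lemma 2.** Assume the hypothesis of Theorem 1. Fix $i\ne j$, omit these indices from $f,F,L,W,\tau$, and put $\psi=\varepsilon\mathbb E_if(\tau)$. Then:

(a) $\mathbb E_i[\tau F(\tau)]\le\varepsilon^{-o(1)}$ and $\mathbb E_if(\tau)=o(\mathbb E_iF(\tau))$.

(b) $\mathbb P_j(W_{1,n}\ge y\text{ for some }n)\le\psi/y$ for $0<y\le1$.

(c) The variable $\Lambda=\sum_{n\ge1}\sqrt{W_{1,n}}\,\mathbb 1\{W_{1,n}<1\}$ satisfies $\mathbb E_j\Lambda^4\le K\psi$.

**Proof:** (a) By (6), $\mathbb P_i(\tau>n)\le K\varepsilon^{-1/2}\beta^n$. Together with (7) for arbitrarily small $\eta$, this gives the first claim. The second holds because $f(n)/F(n)\to0$ and $\tau\to\infty$ in probability.

(b) Let $\tau_y\le\tau$ be the first time that $W_{1,n}\ge y$. Changing measure gives

$$\mathbb P_j(\tau_y<\infty)=\mathbb E_i[1/L_{1,\tau_y}]\le\varepsilon\mathbb E_if(\tau_y)/y\le\psi/y.$$

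(c) For $k\ge1$, let $U_k$ count the visits of $W_{1,n}$ to $[e^{-k},e^{1-k})$. By (b), $\mathbb P_j(U_k>0)\le e^k\psi$.

By (7), a visit $n$ steps after the first requires a likelihood ratio of at least $e^{-1-\eta n}/K_\eta$ over those steps. By (6), this has conditional probability at most $K(e^{\eta/2}\beta)^n$. Choose $\eta$ so that $e^{\eta/2}\beta<1$. The time between the first and last visits then has a uniform exponential tail, so $\mathbb E_jU_k^4\le Ke^k\psi$. Minkowski's inequality gives

$$\|\Lambda\|_4\le\sum_{k\ge1}e^{(1-k)/2}(Ke^k\psi)^{1/4}\le K\psi^{1/4}.\qquad∎$$

Part (a) implies $\Psi=o(\Phi)$ and

$$c\varepsilon\le\Psi\le\Phi\le\varepsilon^{1-o(1)}. \tag{8}$$

For exponential penalties, $\ln W$ is a random walk up to a bounded error.

**Definition 2 (Heavy Windows).** Put $\xi_t^{ji}=\theta+\ln(p_i(Y_t)/p_j(Y_t))$. A window $[s,t]$ is *$x$-heavy* for $(j,i)$ if $\sum_{u=s}^t\xi^{ji}_u\ge x$. Let $T_{ji}(x)$ be the first $t$ for which $[1,t]$ contains such a window, and let $\mu_{ji}(x)=\mathbb E_jT_{ji}(x)$.

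**Lemma 3.** For each $i\ne j$, the following hold.

(a) As $x\to\infty$,

$$\mu_{ji}(x)=\begin{cases}\Theta(e^{\gamma_{ji}x}),&\theta<D_{ji},\\(1+o(1))\,x^2/V_{ji},&\theta=D_{ji},\\(1+o(1))\,x/(\theta-D_{ji}),&\theta>D_{ji}.\end{cases}$$

(b) Under $\mathbb P_j$, the maximum number of disjoint $x$-heavy windows in $[1,n]$ has mean between $n/\mu_{ji}(x)-1$ and $n/\mu_{ji}(x)$.

(c) If $\tau'$ is the first $n$ for which $[1,n]$ is $x$-heavy, then $\mathbb E_ie^{\theta\tau'}\le Ke^{(1-\gamma_{ji})x}$ for $x\ge1$.

Part (a) consists of classical CUSUM run-length estimates. The Appendix proves this lemma, Corollary 1 and Proposition 1.

## V. Calculation of the Minimum Cost

### A. Lower Bound for Theorem 1

One early departure from the estimate $j$ can shorten the error for many possible jump times at once. We show that the total saving is still covered, up to $O(\Psi)$, by the cost of departing when no jump has occurred.

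Take $m=\lceil\varepsilon^{-1/2}\rceil$. Fix a policy or an ideal monitor, and a pair with $g_{ji}>0$. Use the notation of Lemma 2. For $s\le m$, let $d_s$ be the first $t\in[s,m]$ with $\hat X_t\ne j$, or $m+1$ if there is none. Put $n_s=d_s-s+1$.

Under $\mathbb E^{(s)}$, let the observation law change from $P_j$ to $P_i$ in slot $s$, and compute $\tau$ from $Y_s,Y_{s+1},\dots$. The terms of (5) with this $i$ and $s$ have mean at least

$$g_{ji}\,\mathbb E_j\sum_{s\le t<d_s}W_{s,t}=\varepsilon g_{ji}\,\mathbb E^{(s)}F(n_s-1). \tag{9}$$

On every path,

$$F(\tau)\le F(n_s-1)+f(\tau)+F(\tau)\mathbb 1\{\tau>m-s+1\}+\Delta_s, \tag{10}$$

where $\Delta_s=[F(\tau)-F(n_s-1)]\,\mathbb 1\{n_s<\tau,\ d_s\le m\}$.

Condition on the history at $d_s$, on the event in $\Delta_s$, and put $w=W_{s,d_s}<1$. Since $f$ is nondecreasing, (6) bounds the conditional probability of $\tau>n_s+k$ by $w^{-1/2}\beta^k$. By (7), the conditional mean of $\Delta_s$ is at most $Kf(n_s)w^{-1/2}$. Changing measure at $d_s$ yields

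$$\varepsilon\,\mathbb E^{(s)}\Delta_s\le K\,\mathbb E_j\Big[\sqrt{W_{s,d_s}}\ ;\ d_s\le m,\ W_{s,d_s}<1\Big].$$

Now sum over $s$, grouping terms by the value of $d_s$:

$$\varepsilon\sum_s\mathbb E^{(s)}\Delta_s\le K\,\mathbb E_j\sum_{t=1}^m\mathbb 1\{\hat X_t\ne j\}\Lambda_t,\qquad \Lambda_t=\sum_{s\le t}\sqrt{W_{s,t}}\,\mathbb 1\{W_{s,t}<1\}.$$

Reversing the i.i.d. observations shows that $\Lambda_t$ is stochastically at most $\Lambda$. For any $\kappa>0$,

$$\mathbb 1\{\hat X_t\ne j\}\Lambda_t\le\kappa\,\mathbb 1\{\hat X_t\ne j\}+\Lambda_t^4/\kappa^3.$$

The first sum in (5) charges at least $\min_kf_k(1)$ whenever $\hat X_t\ne j$. For a small fixed $\kappa$, it therefore absorbs the $\kappa$ terms of all $i$ together. By Lemma 2(c), the fourth-power terms total at most $Km\psi$.

The third term on the right of (10), summed over $s$, has mean at most $\mathbb E_i[\tau F(\tau)]\le\varepsilon^{-o(1)}$. Combining (9) and (10) gives

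$$\frac{\mathbb E_jZ_j}{m}\ge\varepsilon\sum_{i\ne j}g_{ji}\,\mathbb E_i\big[F_j(\tau_{ji})-Kf_j(\tau_{ji})\big]-\varepsilon^{3/2-o(1)}.$$

Lemma 1 and (8) now give $J^*\ge\Phi-K\Psi$, and the same bound for ideal monitors. ∎

### B. Upper Bound for Theorem 1

Let $h=\lceil Mb\rceil$ and $v=\lceil b/M\rceil$, where $M$ is a large constant. The policy cycles through three modes, starting in the third.

1. **Watch.** Send nothing. When $\hat X_t=j$, raise an alarm if $W^{ji}_{s,t}\ge1$ for some $i\ne j$ and $t-h<s\le t$. For pairs with $g_{ji}=0$, use the threshold $1/\varepsilon$ instead.
2. **Probe.** Compute the ML label of the last $v$ samples. Starting in the alarm slot, send it until it is delivered.
3. **Identify.** For $h$ slots, compute the ML label from the samples collected so far in this mode. Send it whenever it differs from $\hat X_t$.

*Estimates for a constant source.* By time reversal and Lemma 2(b), the alarm condition for $j$ has $\mathbb P_j$-probability at most $K\Psi$ in any slot. For pairs with $g_{ji}=0$, apply Lemma 2 with $\varepsilon^2$ in place of $\varepsilon$, and use (8).

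A probe lasts $B$ slots. In an identification, let $\zeta$ be the index of the first good slot after the last ML error. By (6), $\zeta$ has an exponential tail, uniformly in $\varepsilon$. After that slot, this mode has no mismatches or transmissions.

For large $M$, each of the events $B>h$ and $\zeta\ge h$ has probability at most $\varepsilon$. By (6), so does the event that a wrong estimate survives $h$ watch slots.

*Episodes.* Call slot $t$ *calm* if the source is constant on $(t-h,t]$, $\hat X_t=\hat X_{t+1}=X_t$, and slot $t+1$ begins in watch mode. An *episode* starts when a jump or an alarm follows a calm slot, and ends at the next calm slot. Apart from an initial transient, all cost is incurred in episodes. An episode starts in a given slot with probability at most $K\Psi$.

From any history, a calm slot occurs within $6h$ slots with probability at least $1-K\varepsilon h$. Indeed, except with probability $K\varepsilon h$, the source stays constant and none of the three failures above occurs. Any pending probe and identification then finish within $2h$ slots. A calm slot or an alarm follows within $h$ slots, and an alarm is followed by a calm slot within $2h$ more.

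Hence an episode lasts more than $6hk$ further slots with conditional probability at most $(K\varepsilon h)^k$. By (7), its cost has conditional second moment at most $\varepsilon^{-o(1)}$. The initial transient has finite mean cost for the same reason. By Cauchy–Schwarz and (8), any class of episodes occurring with probability at most $\varepsilon^{1+c}$ per starting slot contributes $o(\varepsilon)$ to the average cost. We call such a class *negligible*.

Episodes with a jump in the $3h$ slots after their start are negligible. So are the remaining episodes in which an alarm within the first $h$ slots is followed by $B>h$ or $\zeta\ge h$.

*Episodes that start without a jump.* Outside these classes, such an episode costs at most

$$\lambda(B+\zeta)+\sum_{a\le\zeta}\max_kf_k(a). \tag{11}$$

This has bounded mean, so these episodes contribute $O(\Psi)$.

*Episodes that start with a jump $j\to i$ in slot $s$.* Compute $\tau=\tau_{ji}$ from $Y_s,Y_{s+1},\dots$. Three more classes are negligible.

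- The event $\tau>h$ has probability $O(\varepsilon^2)$ per starting slot.
- The event that some $v$ consecutive samples in $[s,s+h)$ have an ML label other than $i$ has probability at most $K\varepsilon h\beta^v\le\varepsilon^{1+c}$.
- The third event is an alarm in $[s,s+v)$. The source was at $j$ throughout $[s-h,s)$. By a change of measure and Cauchy–Schwarz, this event has probability at most $K\varepsilon\big[(\int p_i^2/p_j)^v\,vK\Psi\big]^{1/2}\le\varepsilon^{5/4}$ for large $M$.

In every other such episode, the alarm comes within $\tau$ slots and the probe carries the label $i$. The estimate therefore passes directly from $j$ to $i$, so no other penalty function is applied to the accumulated age. The cost is at most $F_j(\tau+B)$ plus (11).

Since $B$ is independent of the observations, (7) gives

$$\mathbb EF_j(\tau+B)\le\mathbb E_iF_j(\tau)+K\,\mathbb E_if_j(\tau).$$

These episodes start with probability at most $\varepsilon\pi_jg_{ji}$ per slot. Summing over pairs gives $J^*\le\Phi+K\Psi$. ∎

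### C. Lower Bounds for Theorem 2

With probability at least $c[(1-\sigma)(1-K\varepsilon)]^t$, none of the first $t$ slots is good and the source stays in a state other than $\hat X_1$. This proves $J^*=\infty$ for small $\varepsilon$ when $(1-\sigma)e^\theta>1$.

Now let $(1-\sigma)e^\theta<1$ and $m=\lceil1/(\varepsilon b)\rceil$. Consider a $b$-heavy window for $(j,i)$. If $\hat X_t\ne j$ somewhere in it, it contributes at least $c$ to the first sum in (5). Otherwise it contributes at least $c$ to the second. Disjoint windows contribute separately, and $\mu_{ji}(b)=o(m)$. Lemmas 1 and 3 give

$$J^*\ge c/\mu_{ji}(b).$$

This proves the lower bounds in (4). It applies to ideal monitors too, and uses exponential growth only for $f_j$.

To obtain the constants, let $\theta\ge D^*$ and fix $j$. A *visit* to $i\neq j$ is a maximal interval in $[1,m]$ on which $\hat X_t=i$. Let $n_i$ be the number of visits.

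Every visit that starts after slot 1 requires a delivery, and the mean number of deliveries is $\sigma\mathbb E_j\sum_t\delta_t$. Unless the block ends first, a visit lasts at least through the next good slot. That wait is a copy of $B$, independent of the past. Truncation by the block end reduces the resulting mean penalty by at most $\mathbb E[BF_i(B)]<\infty$ in total. Therefore

$$\mathbb E_jZ_j\ge\sum_{i\ne j}r_i^{(1)}\,\mathbb E_jn_i-K. \tag{12}$$

When $N=2$, every visit except possibly the last also ends with a delivery of $j$. Then (12) holds with $r_i^{(2)}$.

For each $i$ with $D_{ji}\le\theta$, select $(b+\ln b)$-heavy windows greedily, skipping $\lceil\sqrt b\rceil$ slots after each. By Wald's identity and Lemma 3(a), their mean number is at least $(1-o(1))m/\mu_{ji}(b)$.

A selected window that meets no visit to $i$ contributes at least $cb$ to $Z_j$. A visit that meets $k$ selected windows covers $k-1$ gaps, and so contributes at least $c(k-1)\sqrt b$. The number of selected windows is thus at most $n_i+KZ_j/\sqrt b$. Substituting in (12),

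$$\frac{\mathbb E_jZ_j}{m}\ge(1-o(1))\sum_{i\neq j:\,D_{ji}\le\theta}\frac{r_i^{(1)}}{\mu_{ji}(b)}-\frac Km.$$

Lemmas 1 and 3(a) give $J^*\ge(1-o(1))J_1$. When $N=2$, they give $J^*\ge(1-o(1))J_2$. ∎

### D. Upper Bound for Theorem 2

Put $x=b$ if $\theta<D^*$, and $x=b-3\ln b$ otherwise. Divide time into frames of $h=\lceil Mb\rceil$ slots, with $M$ large enough that $N\beta^h\le\varepsilon^2$. The *home label* $H_t$ is the ML label of the preceding frame. In the first frame it is $\hat X_1$. In each slot, the sensor performs two steps.

1. **Requests.** If the home label has just changed, request all $N$ labels. Otherwise, with $H_t=j$, request $i\ne j$ if an $x$-heavy window for $(j,i)$ ends at $t$ and starts after the latest request for $i$. A requested label joins a first-in first-out queue unless it is already waiting there.
2. **Service.** If no job is in service and the queue is nonempty, remove its first label $i$ and start a job. Record the current home label as the job's *return label*. The job sends $i$ until it is delivered, and then sends the return label until it is delivered.

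When no job is in service, $\hat X_t=H_t$. Below, the *rate* of an event is the upper limit of its mean number of occurrences per slot.

*Cost of an arbitrary mismatch.* Condition on any history with $X_t=i\ne\hat X_t$. First hold the source at $i$, and let $R$ be the remaining length of the mismatch.

If $H_t=j\ne i$, then $i$ is requested within $\tau'$ slots, where $\tau'$ is as in Lemma 3(c). If $H_t=i$, then either the job in service returns to $i$, or the home label changed during that job and $i$ is waiting. In this case put $\tau'=0$. In all cases, $i$ is delivered within $2N+1$ further good slots.

The channel is independent of the observations, and $\mathbb Ee^{\theta B}<\infty$. Lemma 3(c) therefore gives

$$\mathbb Ee^{\theta R}\le\Gamma:=Ke^{(1-\gamma)x},\qquad \varepsilon\Gamma=\begin{cases}O(\varepsilon^\gamma),&\theta<D^*,\\O(b^{-3}),&\theta\ge D^*.\end{cases} \tag{13}$$

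Now let the source move, and let $\tilde R$ be the true remaining length. Let $u_n$ be the supremum of $\mathbb Ee^{\theta\min(\tilde R,n)}$ over all times and histories. Couple the two systems until the first jump. It occurs in slot $t+k$ with probability at most $K\varepsilon$, independently of the held system, and it matters only if $k\le R$. Thus

$$u_n\le\Gamma+K\varepsilon u_n\,\mathbb E\sum_{k\le R}e^{\theta k}\le\Gamma+K\varepsilon\Gamma u_n. \tag{14}$$

Since $\varepsilon\Gamma\to0$, we have $u_n\le2\Gamma$ for all $n$. Every mismatch interval therefore has conditional mean cost at most $K\Gamma$, given the history at its start.

*Rate of requests.* Call a frame *unsettled* if the source jumps in it or in either of the two preceding frames. Also call it unsettled if there is no such jump, but one of those two frames gives a wrong ML label. These cases have probabilities at most $K\varepsilon h$ and $2\varepsilon^2$. In all other frames, $H_t=X_t$ and the home label has not changed.

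Within a frame, the requests for a label after the first come from disjoint heavy windows inside the frame. The number of requests in a frame is thus at most

$$N+\frac1x\sum_{t\in\text{frame}}\ \sum_{j\ne i}(\xi^{ji}_t)^+.$$

Given any source path, this has mean $O(h/x)=O(1)$. The number of requests is also at most $Nh$. Applying the first bound to frames unsettled by a jump, and the second to the others, shows that requests in unsettled frames have rate $O(\varepsilon)$. Jobs started in such frames also have rate $O(\varepsilon)$, because at most $N$ labels are waiting when a frame begins.

Next, consider a sojourn of the source at $j$. The requests for $i$ in its settled frames come from disjoint heavy windows, and all but the first of these lie inside the sojourn. Condition on the source path and apply Lemma 3(b). Sojourns have rate $O(\varepsilon)$, so jobs for label $i$ have rate at most

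$$\sum_{j\ne i}\frac{\pi_j}{\mu_{ji}(x)}+O(\varepsilon). \tag{15}$$

*Total cost.* After slot 1, a mismatch interval starts either at a jump or just after a delivery. Call it *regular* if it starts without a jump and the delivering job's return label equals the source state.

A regular interval caused by label $i$ costs $F_i(B)$ when the source is held fixed. As in (14), jumps add only $O(\varepsilon\Gamma)$ to its mean cost. Each job causes at most one regular interval and has mean transmission cost $2\lambda/\sigma$.

Every other interval starts at a jump, or is caused by a job during which the source has jumped, or is caused by a job started in an unsettled frame. A job makes two deliveries, so these intervals have rate $O(\varepsilon)$. They contribute $O(\varepsilon\Gamma)$. By (15),

$$J^*\le(1+o(1))\sum_{j\ne i}\frac{\pi_jr_i^{(2)}}{\mu_{ji}(x)}+O(\varepsilon\Gamma).$$

Lemma 3(a) and (13) give all the upper bounds. This argument does not use the exponential lower bound on the penalties. ∎

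## VI. Numerical Example

We evaluate the formulas for binary detection in Gaussian noise; no simulation is involved. Let $g_{12}=g_{21}=1$, $P_1=\mathcal N(0,1)$, $P_2=\mathcal N(d,1)$ and $D=d^2/2$. Then $D_\alpha=\alpha D$, $V_{12}=V_{21}=2D$ and $C=D/4$. For exponential penalties, assume $(1-\sigma)e^\theta<1$ and put

$$r=\frac{2\lambda}{\sigma}+\frac{e^\theta}{1-(1-\sigma)e^\theta}.$$

| Penalty for $a\ge1$ | Minimum cost |
|---|---|
| $1$ | $\varepsilon b/D+O(\varepsilon)$ |
| $a$ | $\varepsilon(b-\ln b)^2/(2D^2)+O(\varepsilon b)$ |
| $e^{\theta a}$, $\theta<D$ | $\Theta(\varepsilon^{1-\theta/D})$ |
| $e^{\theta a}$, $\theta=D$ | $(1+o(1))\,2Dr/b^2$ |
| $e^{\theta a}$, $\theta>D$ | $(1+o(1))\,(\theta-D)r/b$ |

For $d=1$, $\sigma=0.8$ and $\theta=1/4$, the minimum cost is $\Theta(\sqrt\varepsilon)$, whereas MAP estimation has infinite cost. If the two kinds of error have different exponential rates, the orders in the table hold with $\theta$ equal to the larger rate.

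## Appendix

### A. Proof of Lemma 3

Omit the pair indices, so that $\gamma$ means $\gamma_{ji}$ here. Write $S_n=\sum_{t\le n}\xi_t$. Under $\mathbb P_j$, this walk has drift $\theta-D$ and step variance $V>0$.

(a) For positive drift, the strong law gives $T(x)/x\to1/(\theta-D)$. For zero drift, Donsker's theorem shows that $VT(x)/x^2$ converges in law to the time at which reflected Brownian motion first reaches $1$. That time has mean $1$. In these two cases, disjoint blocks of length $\lceil Kx\rceil$ and $\lceil Kx^2\rceil$, respectively, are independently heavy with probability at least $c$. This gives uniform integrability, so the means converge.

For negative drift, (3) says that $e^{\gamma S_n}$ is a mean-one martingale. A heavy window therefore starts in a given slot with probability at most $e^{-\gamma x}$, which gives $\mu(x)\ge ce^{\gamma x}$.

For the reverse bound, restart the walk at zero whenever it leaves $(0,x)$. By Wald's identity, $\mu(x)$ is the mean duration of one trial divided by the probability of exiting at the top. The mean duration is bounded, since the drift is negative. Tilt the step law by $e^{\gamma\xi}$. The tilted walk has positive drift and stays positive forever with positive probability. By Lorden's inequality [16], its mean overshoot over any level is at most $\tilde{\mathbb E}(\xi^+)^2/\tilde{\mathbb E}\xi<\infty$. It thus exits into $[x,x+K]$ with probability at least $c$. Undoing the tilt gives a top-exit probability of at least $ce^{-\gamma x}$.

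(b) Selecting windows greedily by their right endpoints attains the maximum. The selected endpoints form a renewal process with mean spacing $\mu(x)$, so Wald's identity gives the lower bound. The mean count is superadditive in $n$, and its ratio to $n$ tends to $1/\mu(x)$. This gives the upper bound.

(c) Changing measure,

$$\mathbb E_ie^{\theta\tau'}=1+(e^\theta-1)\sum_{n\ge0}\mathbb E_j\big[e^{S_n};\tau'>n\big].$$

For $k\ge1$, let $a_k$ be the mean number of visits to $[x-k,x-k+1)$ before $\tau'$, under $\mathbb P_j$. The last sum is at most $\sum_ke^{x-k+1}a_k$.

If the drift is nonnegative, the central limit theorem shows that, from this interval, the walk reaches $x$ within $Kk^2$ steps with probability at least $c$. Hence $a_k\le Kk^2$. If the drift is negative, the walk reaches the interval with probability at most $e^{-\gamma(x-k)}$. Its mean number of visits thereafter is at most $\sum_n\mathbb P_j(S_n>-1)<\infty$. Hence $a_k\le Ke^{-\gamma(x-k)}$. Summing over $k$ proves the claim in both cases. ∎

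### B. Proof of Corollary 1

Under $\mathbb P_i$, the walk $\ln L^{ji}_{1,n}$ has drift $D=D_{ij}$, and its steps have exponential moments near zero. Let $T^+(y)$ be its first passage time over $y$. The standard estimates [17, Ch. 3] are

$$\mathbb E_iT^+(y)=y/D+O(1),\qquad \mathbb E_i|T^+(y)-y/D|^k=O(y^{k/2})\quad(k\ge2).$$

They imply $\mathbb E_iT^+(y)^k=(y/D)^k+O(y^{k-1})$ for integers $k\ge1$.

Put $y_\pm=b-k_j\ln b\pm K$. By Chernoff bounds, $\tau_{ji}$ and $T^+(y_\pm)$ lie in $[b/(2D),2b/D]$ except with probability at most $\varepsilon^c$. On this range, $\ln f_j(n)=k_j\ln b+O(1)$. For large $K$, it follows that

$$T^+(y_-)\le\tau_{ji}\le T^+(y_+)$$

outside the exceptional event. By Cauchy–Schwarz, that event contributes $o(1)$ to each moment. Substitute $F_j(n)=w_jn^{k_j+1}/(k_j+1)+O(n^{k_j})$ in Theorem 1. ∎

### C. Proof of Proposition 1

Let $O_t$ be the posterior log-odds of state 2 against state 1, and let $\ell_t=\ln(p_2(Y_t)/p_1(Y_t))$. Then $O_t=\ell_t+\phi_\varepsilon(O_{t-1})$, where $\phi_\varepsilon(y)\to y$ uniformly on bounded sets.

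Let $\alpha\in(0,1)$ attain $C$. Under the density $e^Cp_1^{1-\alpha}p_2^\alpha$, the variable $\ell_t$ has mean zero. By Donsker's theorem, for all large $n$, its first $n$ partial sums stay in $(-\sqrt n,\sqrt n)$ and end in $(\sqrt n/4,\sqrt n/2)$ with probability at least $c$. The same holds with the final interval reflected about zero. Changing measure, each of these events has $\mathbb P_2$-probability at least $ce^{-nC-\sqrt n}$.

Fix $n$ so large that this bound exceeds $4e^{-\theta n}$, and let $I=[-4\sqrt n,-2\sqrt n]$. Suppose that $X_t=2$ and $O_t\in I$. Choose the event that moves $O_t$ towards the center of $I$. For small $\varepsilon$, with probability at least $2e^{-\theta n}$, the source stays at 2 for the next $n$ slots, the log-odds stay negative, and $O_{t+n}\in I$. The MAP estimate is wrong throughout these slots.

For large $n$ and small $\varepsilon$, bounded negative increments lead to $X_{t_0}=2$ and $O_{t_0}\in I$ with positive probability, for some $t_0$. Repeating the preceding step $k$ times shows that the mean penalty in slot $t_0+kn$ is at least a positive constant times $2^k$. The time average is therefore infinite. ∎
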